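# An Implicit Lasso Penalty from Negative Self-Weights: A Sharp Threshold for Decentralized Gradient Descent in Gaussian Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Sun showed that decentralized gradient descent (DGD) on an unpenalized, over-parameterized least squares loss estimates a sparse vector at the optimal rate if it is stopped early. We ask whether this guarantee can be made to last for all later iterations, with an exactly sparse limit. For Gaussian data and symmetric mixing matrices, the answer depends on the signs of the weights.

If the weights are nonnegative and the dimension $d$ exceeds a constant multiple of the total sample size $N$, then with high probability every convergent, sign-preserving run interpolates the noise. If negative self-weights are allowed, the disagreement between agents can act as an $\ell_1$ penalty $\lambda$, which we compute from the step size, the noise level $\sigma$ and the spectrum of the mixing matrix.

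We prove a sharp threshold at $\lambda=\sigma\sqrt{2\log d/N}$. It holds as $d\to\infty$ for small initialization and sparsity $s$, when the number of agents and $N/s^2$ both exceed a fixed power of $\log d$, the mixing time, the local signal-to-noise ratio and the normalized step size. Above the threshold, DGD converges, its limit has no false positives, and the network average is within $o(\sigma/\sqrt N)$ of the pooled Lasso in every coordinate. Below it, false coordinates emerge however small the initialization is. The threshold can be crossed on bounded-degree expanders with one exchange per iteration.

## 1 Introduction

Gradient descent can find sparse solutions without a penalty when the model is over-parameterized and the initialization is small. With noisy data the effect is temporary: the signal is fitted first and the noise afterwards. Guarantees therefore usually come with a stopping time.

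Wu and Sun [1] established such a guarantee over a network. Each of $m$ agents holds $n$ samples

$$y_i=X_iw^\star+\xi_i,\qquad X_i\in\mathbb R^{n\times d},\quad i\in[m],\tag{1}$$

where $w^\star$ has $s$ nonzero entries and $N=mn$. The agents run DGD on the local losses

$$f_i(u,v)=\tfrac1n\|X_i(u\odot u-v\odot v)-y_i\|^2.\tag{2}$$

For sub-Gaussian data, Corollary 1 of [1] gives error $O(\sigma\sqrt{s\log d/N})$ at a suitable stopping time. It requires $N\gtrsim s^2\log d$ and a mixing rate $\rho\lesssim m^{-4}$. The coordinates outside the support are small at that time, but they are not shown to vanish. The proof treats consensus error as a perturbation of centralized gradient descent.

This paper asks how far the guarantee can be improved: can the same iteration, with a constant step size, converge to a sparse and rate-optimal estimator? All results concern Gaussian data and symmetric mixing matrices.

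- **Sharp threshold.** In the regime of Assumption 2, the network induces a penalty $\lambda$ that depends on the whole spectrum of the mixing matrix. For small initialization, false coordinates decay forever if $\lambda\ge(1+\epsilon)\sigma\sqrt{2\log d/N}$, and they emerge if $\lambda\le(1-\epsilon)\sigma\sqrt{2\log d/N}$ (Theorem 1).
- **Statistical guarantee.** In that regime we construct mixing matrices, with negative self-weights and $1/3\le\rho\le2/3$, for which DGD converges. Its limit has no false positives and has error at most $(1+3\epsilon)\sigma\sqrt{2s\log d/N}$ (Corollary 1).
- **Lower bounds.** With nonnegative weights, as used in [1], and $d\ge CN$, every convergent sign-preserving run ends with at least $N$ nonzero coordinates (Theorem 2). If $d\ge C5^mN$, then for weights of any sign, every sparse sign-preserving fixed point is linearly unstable (Proposition 1).
- **Technical analysis.** We identify the leading term of the consensus error instead of only bounding it. Its correlation with the local gradients is the penalty, and we control the remainder over an infinite horizon.

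## 2 Related works

The closest results fall into three groups.

- **Sparse recovery by early stopping.** The centralized theory is due to Vaškevičius et al. [2] and Zhao et al. [3], and [1] extends it to networks. Berthier [4] relates training time to an inverse Lasso parameter. Declèves et al. [5] obtain exact support recovery for a limiting trajectory under ideal early stopping. In all of these works, time is the regularizer. We borrow from [1] the idea of measuring each consensus error relative to its own coordinate, and from [2] the use of monotone scalar recursions.

- **Penalties created by the algorithm.** Weight decay on Hadamard factors is equivalent to an $\ell_1$ penalty [6], and injected label noise has a similar effect [7]. The closest result to ours is by Pillaud-Vivien et al. [8]. They show that a continuous-time model of label noise, applied to noiseless data, fluctuates around a weighted Lasso solution and recovers its support. Per-sample sharpness-aware minimization also favors sparser interpolators [9]. Our iteration is discrete and deterministic, and it converges. Its penalty is generated by the observation noise itself, and we locate the level at which the penalty suppresses that noise.

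- **Bias of decentralized methods.** Decentralized Lasso solvers [10, 11] use an explicit $\ell_1$ constraint. The steady-state bias of DGD is classical [12], and Versini et al. [13] expand it in the step size. Zhu et al. [14] and Wang and Johansson [15] connect disagreement in decentralized SGD with flatness. Vogels et al. [16] show that the spectral gap alone does not describe the effect of topology. Negative weights are familiar from fast averaging [17]. We know of no earlier result showing that the bias of DGD performs variable selection.

## 3 Preliminaries

### 3.1 Notations

Let $X,y,\xi$ be the stacked data, $\mathcal S$ the support of $w^\star$, and $w^\star_{\max},w^\star_{\min}$ the largest and smallest magnitudes on $\mathcal S$. Write $J=\mathbf 1\mathbf 1^T/m$ and $x_+=\max\{x,0\}$. The letters $C,c$ denote positive absolute constants. Set

$$\lambda_*=\sigma\sqrt{\frac{2\log d}{N}},\qquad \mathcal F(w)=\sum_{j:\ w_jw_j^\star\le0}|w_j|.$$

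The *false mass* $\mathcal F(w)$ is the $\ell_1$ mass that $w$ places outside $\mathcal S$ or with the wrong sign. The pooled Lasso is

$$w^\lambda\in\arg\min_w\ \tfrac1{2N}\|y-Xw\|^2+\lambda\|w\|_1.$$

### 3.2 Method and Assumptions

We use the iteration of [1]. Let $w^{t,i}=u^{t,i}\odot u^{t,i}-v^{t,i}\odot v^{t,i}$ and $V^{t,i}=X_i^T(y_i-X_iw^{t,i})/n$. Starting from $u^{0,i}=v^{0,i}=\alpha\mathbf 1$ with $\alpha>0$,

$$u^{t+1,i}=\sum_{l=1}^mW_{il}\,u^{t,l}\odot(\mathbf 1+4\eta V^{t,l}),\qquad v^{t+1,i}=\sum_{l=1}^mW_{il}\,v^{t,l}\odot(\mathbf 1-4\eta V^{t,l}).\tag{3}$$

The estimator is $\bar w^t=\frac1m\sum_iw^{t,i}$. We call a run or a fixed point *sign-preserving* if $4\eta\|V^{t,i}\|_\infty<1$ throughout, so that no local gradient step flips a sign.

**Assumption 1.** *The entries of $X$ are $\mathcal N(0,1)$, those of $\xi$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent. The matrix $W$ is deterministic and symmetric, with $W\mathbf 1=\mathbf 1$ and $\rho:=\|W-J\|<1$. Its entries may be negative.*

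Let $\mu_2,\dots,\mu_m$ be the eigenvalues of $W$ on $\mathbf 1^\perp$.

**Definition 1.** *The induced penalty is*

$$\lambda=\frac{4\eta\sigma^2}{N}\,\Gamma,\qquad \Gamma=-\sum_{i=2}^m\frac{\mu_i}{1-\mu_i}.\tag{4}$$

Equivalently, $\Gamma$ is $m-1$ minus the Kemeny constant $\sum_{i\ge2}(1-\mu_i)^{-1}$. It can have either sign.

The next assumption is used in Section 4 but not in Section 5.

**Assumption 2.** *We have $s\ge1$ and $N\le d$, and some number $Q$ satisfies*

$$\max\Big\{\log d,\ \frac1{1-\rho},\ \frac{(s+\sqrt n)w^\star_{\max}}{\sigma},\ 4\eta\sigma\sqrt{\frac mn}\Big\}\le Q,\qquad Q^{25}\,\frac{s+\sqrt n}{\sqrt N}\le1.\tag{5}$$

The last three entries of the maximum are the mixing time, a local signal-to-noise ratio and a normalized step size. If they are polylogarithmic in $d$, then (5) only asks that $m$ and $N/s^2$ exceed a power of $\log d$. This covers signals of order $\lambda_*$, and any fixed signal with $n$ fixed, including $n=1$. We have not optimized the exponent $25$.

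## 4 Main Result

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Suppose Assumptions 1 and 2 hold and $\alpha^2\le\sigma/d^4$. The following statements hold with probability tending to one as $d\to\infty$.*

*(a) If $\lambda\ge(1+\epsilon)\lambda_*$, then $w^\lambda$ is unique, and for every $t\ge1$,*

$$\mathcal F(\bar w^t)\le\alpha\sqrt\sigma\,e^{-4\epsilon\eta\lambda_*t},\qquad \|\bar w^t-w^\lambda\|_\infty\le\frac{\log(\sigma/\alpha^2)}{2\eta t}+\frac{\sigma}{Q\sqrt N}.\tag{6}$$

*Moreover, the iterates (3) converge, and the limit at every agent vanishes outside $\mathcal S$.*

*(b) If $\lambda\le(1-\epsilon)\lambda_*$ and $\log(\sigma/\alpha^2)\ge48\epsilon^{-1}(1+|\lambda|/\lambda_*)\log d$, then*

$$\sup_t\mathcal F(\bar w^t)\ge\tfrac12\min\{Q,d^{\epsilon/4}\}\,\lambda_*.\tag{7}$$

- *Mechanism.* The following heuristic is made rigorous in Proposition 2. While coordinate $j$ is small, its $m$ copies are multiplied by $W(I\pm4\eta\operatorname{diag}V_j)$, where $V_j\in\mathbb R^m$ collects the entries $V_j^{t,i}$. To second order, the top eigenvalue of this matrix is
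$$1\pm4\eta\bar V_j+(4\eta)^2\,V_j^TGV_j/m,\qquad G=\sum_{r\ge1}(W-J)^r.$$
The entries of $V_j$ are nearly independent with variance $\sigma^2/n$, so the last term is close to $-4\eta\lambda$. It is the same for $u$ and $v$, and therefore acts as weight decay.
- *Sharpness.* As $\alpha\to0$, the largest false mass along the trajectory tends to zero above the threshold. Below the threshold it stays larger than $\lambda_*$.
- *Dependence on the network.* Since $\mu/(1-\mu)\ge\mu$, we have $\Gamma\le1-\operatorname{tr}W\le m\rho$. Under Assumption 2, $\lambda$ is therefore below the threshold whenever $\operatorname{tr}W\ge0$ or $\rho\le1/Q$. The second case includes the regime $\rho\lesssim m^{-4}$ of [1]. A lasting guarantee needs both negative self-weights and imperfect mixing.

Over-relaxing an ordinary gossip matrix crosses the threshold.

**Corollary 1.** *Let $W_0$ be symmetric, nonnegative and doubly stochastic, and let $\tau\ge1$ be an integer with $\|W_0-J\|^\tau\le1/9$. Take*

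$$W=\tfrac32W_0^\tau-\tfrac12I,\qquad \eta=\frac{(1+\epsilon)N\lambda_*}{4\sigma^2\Gamma},\qquad\alpha^2\le\sigma/d^4.$$

*Suppose the data are as in Assumption 1, $s\ge1$, $N\le d$, and the second inequality of (5) holds with $Q=\max\{\log d,(s+\sqrt n)w^\star_{\max}/\sigma\}$. With probability tending to one, DGD converges, its limit vanishes outside $\mathcal S$, and*

$$\|\bar w^t-w^\star\|\le(1+3\epsilon)\,\sigma\sqrt{\frac{2s\log d}N}\qquad\text{for all }t\ge\frac{\log(\sigma/\alpha^2)}{2\epsilon\eta\lambda_*}.$$

*If also $w^\star_{\min}\ge3(1+\epsilon)\lambda_*$, then $\operatorname{sign}\bar w^\infty=\operatorname{sign}w^\star$.*

On any connected graph this takes $\tau=\lceil3/(1-\|W_0-J\|)\rceil$ exchanges per iteration. On a random $400$-regular graph, all nontrivial adjacency eigenvalues have magnitude at most $40$ with high probability [18], so one exchange suffices. The time after which the bound holds has the same form as the stopping time in [1], but the algorithm no longer has to stop.

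## 5 Lower Bounds for Nonnegative Weights and Small Networks

Theorem 1(b) does not describe the limit, and it relies on Assumption 2. For nonnegative weights we can rule out sparse limits with no condition on the signal, the number of agents or the size of the spectral gap.

**Theorem 2.** *Suppose Assumption 1 holds, $W$ is entrywise nonnegative, and $d\ge CN$. With probability at least $1-e^{-cd}$, the following holds simultaneously for all $\eta,\alpha>0$. If (3) is sign-preserving and converges, then all agents converge to the same vector $w^\infty$, and*

$$Xw^\infty=y,\qquad\|w^\infty\|_0\ge N.$$

The matrix $W$ may have negative eigenvalues here, so negative eigenvalues alone do not give a sparse limit. By Lemma 3, convergence is automatic if the iterates stay in a bounded convex set on which $\eta\|\nabla^2f_i\|\le(1-\rho)/4$.

Signed weights also need enough agents.

**Proposition 1.** *Let the data be as in Assumption 1, and let $d\ge C5^mN$. With probability at least $1-e^{-N}$, the following holds for all $\eta>0$ and all $W$ allowed by Assumption 1. At every sign-preserving fixed point of (3) whose vectors $u^i,v^i$ vanish outside a common set of fewer than $N$ coordinates, the Jacobian has an eigenvalue larger than one.*

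For $N\le d^{1-c}$, a linearly stable fixed point of this kind therefore requires $m\gtrsim\log d$. Corollary 1 produces a sparse limit with polylogarithmically many agents.

## 6 Conclusion

For symmetric nonnegative weights and $d\ge CN$, sign-preserving DGD has no sparse limit, so the guarantee of [1] cannot be extended to convergence. Under Assumption 2, negative self-weights make the extension possible once the induced penalty exceeds $\lambda_*$.

The positive result is asymptotic and its exponents are large. The step size in Corollary 1 depends on $\sigma$. The limit also carries the shrinkage of the Lasso, so it does not inherit the dimension-free bound of [1] for strong signals. The exact number of agents required and the case of directed networks remain open.

# A Appendix

Sections A.1 and A.2 collect notation and tools. Section A.3 reduces DGD to scalar recursions, Section A.4 analyzes their initial phase, and Section A.5 proves the main results.

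## A.1 Full Notations

Dividing $y$ by $\sigma$ and $u,v$ by $\sqrt\sigma$, and multiplying $\eta$ by $\sigma$, we may take $\sigma=1$. Put

$$h=4\eta,\quad\beta=h/\sqrt n,\quad\omega=(s+\sqrt n)/\sqrt N,\quad\Lambda=\log(1/\alpha^2),$$
$$B=W-J,\quad G=B(I-B)^{-1},\quad z=X^T\xi/N,\quad b=w^\star+z.$$

Then $G=B+BG$ and $\operatorname{tr}G=-\Gamma$.

On $\mathbb R^m$ we use $\langle x,x'\rangle=x^Tx'/m$ and its norm $\|\cdot\|_m$, so that $\|x\|_\infty\le\sqrt m\|x\|_m$. For vectors indexed by coordinates we use $|x|_*=\|x\|_1+\sqrt n\|x\|_\infty$. Assumption 2 gives

$$\begin{gathered}m^{-1/2}\le\omega\le Q^{-25},\quad Q\le d^{1/50},\quad\beta\le Q/\sqrt m,\quad\|G\|\le Q,\\ |w^\star|_*\le Q,\quad|\lambda|\le Q^2/\sqrt N,\quad 2/\sqrt N\le\lambda_*\le Q/\sqrt N.\end{gathered}\tag{8}$$

Whenever Assumption 2 is in force, inequalities are asserted for $d$ large in terms of $\epsilon$. Since $Q\ge\log d$, a spare factor of $Q$ absorbs any constant.

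Let $x_{ij}\in\mathbb R^n$ be column $j$ of $X_i$. Define $Z_j,H_{jl},g_j^t\in\mathbb R^m$ by

$$Z_j(i)=\frac{x_{ij}^T\xi_i}{\sqrt n},\qquad H_{jl}(i)=\frac{x_{ij}^Tx_{il}-n1_{j=l}}{\sqrt n},\qquad g_j^t(i)=\sqrt n\,V_j^{t,i}.$$

We index the $2d$ factors by $k=(j,\varsigma)$ with $\varsigma=\pm1$, and write $k'=(j,-\varsigma)$. Let $a_k^t\in\mathbb R^m$ collect the agents' copies of $u_j$ if $\varsigma=1$, and of $v_j$ otherwise. With $g_k=\varsigma g_j$ and $Z_k=\varsigma Z_j$, the iteration reads

$$a_k^{t+1}=W\big(a_k^t\odot(\mathbf 1+\beta g_k^t)\big).$$

Write $a_k=\bar a_k(\mathbf 1+\delta_k)$ with $\delta_k\perp\mathbf 1$, and set

$$p_k=\bar a_k^2,\qquad\hat w_j=p_{(j,1)}-p_{(j,-1)},\qquad e=\hat w-w^\star.$$

The estimator then satisfies

$$\varsigma\bar w_j=p_k(1+\|\delta_k\|_m^2)-p_{k'}(1+\|\delta_{k'}\|_m^2).\tag{9}$$

Finally, let $\mathcal K=\{(j,\operatorname{sign}w_j^\star):j\in\mathcal S\}$, $M_t=\sum_{k\notin\mathcal K}p_k^t$, $\theta_k=\varsigma b_j-\lambda$ and $\theta_k^+=(\theta_k)_+$.

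## A.2 Preliminary Lemmas

**Lemma 1.** *Under Assumptions 1 and 2, with probability tending to one, for all $j,l$:*

1. *$\|Z_j\|_\infty,\|H_{jl}\|_\infty\le CQ$ and $|\langle\mathbf 1,H_{jl}\rangle|\le CQ/\sqrt m$.*
2. *$|\langle Z_j,GZ_j\rangle+\Gamma/m|\le CQ^3/\sqrt m$ and $|\langle H_{jl},GZ_l\rangle|\le CQ^3/\sqrt m$.*
3. *$\|z\|_\infty\le(1+\epsilon/8)\lambda_*$, and $\mathcal T=\{j\notin\mathcal S:z_j\ge(1-\epsilon/2)\lambda_*\}$ has at least $d^{\epsilon/2}$ elements.*

*Proof.* Consider $r$ independent centered variables of bounded sub-exponential norm. By Bernstein's inequality [19, Section 2.8], any fixed combination of them with coefficients in $[-1,1]$ has magnitude at most $C\sqrt r\log d$, except with probability $d^{-5}$. A union bound gives item 1. It also shows that $\nu_i=\|\xi_i\|^2/n$ and $\|x_{il}\|^2/n$ are at most $CQ$.

Given $\xi$, the entries of $Z_j$ are independent $\mathcal N(0,\nu_i)$. After diagonalization, $Z_j^TGZ_j-\sum_iG_{ii}\nu_i$ is a combination of $m$ centered $\chi_1^2$ variables with coefficients $O(Q^2)$, so it is $O(Q^3\sqrt m)$. Likewise $\sum_iG_{ii}(\nu_i-1)=O(Q^2\sqrt m)$. Given $X$, the variable $\langle H_{jl},GZ_l\rangle$ is centered Gaussian with variance at most $CQ\|GH_{jl}\|_m^2/m\le CQ^5/m$. A union bound gives item 2.

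Given $\xi$, the $z_j$ are independent $\mathcal N(0,\|\xi\|^2/N^2)$, and $\|\xi\|^2/N\to1$ in probability. The bound on $\|z\|_\infty$ follows by a union bound. The size of $\mathcal T$ is conditionally binomial with mean $d^{1-(1-\epsilon/2)^2-o(1)}\ge d^{3\epsilon/4-o(1)}$, and Chebyshev's inequality completes item 3. ∎

**Lemma 2.** *Let $p_{t+1}=p_t\exp(2h(\theta-p_t+\varepsilon_t))$ with $|\varepsilon_t|\le\gamma$. Suppose $0<p_0\le U$ and $\theta_++\gamma\le U\le1/(2h)$. Then $p_t\le U$, and the overshoot $o_t=(p_t-\theta_+-\gamma)_+$ satisfies $o_t\le o_0/(1+2ho_0t)$. For $t\ge1$,*

$$|p_t-\theta_+|\le\gamma+\frac{\max\{1,\log(U/p_0)\}}{2ht}.$$

*Proof.* The map $\varphi_a(p)=pe^{2h(a-p)}$ is increasing on $[0,U]$ and fixes $a$.

Take $a=\theta_++\gamma$. Then $p_{t+1}\le\varphi_a(p_t)\le\varphi_a(U)\le U$. If $o_t=0$ then $o_{t+1}=0$. Otherwise $o_{t+1}\le o_te^{-2ho_t}\le o_t/(1+2ho_t)$. This gives the overshoot bound, and in particular $o_t\le1/(2ht)$.

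For the lower bound we may assume $a=\theta-\gamma>0$. Since $p_{t+1}\ge\varphi_a(p_t)$, the deficit $(a-p_t)_+$ is nonincreasing. If it is positive at time $t$, then $U\ge p_t\ge p_0\exp(2ht(a-p_t))$. ∎

The next lemma follows the Łojasiewicz approach of [21], with a Lyapunov function that tolerates negative eigenvalues.

**Lemma 3.** *Let $W$ satisfy Assumption 1. If all local iterates stay in a bounded convex set on which $\eta\|\nabla^2f_i\|\le\kappa:=(1-\rho)/4$ for every $i$, then (3) converges.*

*Proof.* Stack the local variables as $x$, let $f(x)=\sum_if_i(x_i)$, and let $W$, $J$ and $P=I-J$ act blockwise. Define $\psi(\zeta)=W\zeta-\eta\nabla f(W\zeta)-\zeta$. Then $x^t=W\zeta^t$, where $\zeta^0=x^0$ and $\zeta^{t+1}=\zeta^t+\psi^t$ with $\psi^t=\psi(\zeta^t)$. The sequence $\zeta^t$ is bounded.

The polynomial $\Psi(\zeta)=\eta f(W\zeta)+\frac12\zeta^T(W-W^2)\zeta$ has gradient $-W\psi$. Taylor's formula and $\mu+\mu^2\ge-1/4$ give

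$$\Psi(\zeta^{t+1})-\Psi(\zeta^t)\le-\tfrac12(\psi^t)^T(W+W^2)\psi^t+\tfrac\kappa2\|\psi^t\|^2\le-\|J\psi^t\|^2+\tfrac18\|P\psi^t\|^2+\tfrac\kappa2\|\psi^t\|^2.$$

Also $\psi^{t+1}=W\psi^t-\eta(\nabla f(x^{t+1})-\nabla f(x^t))$, so

$$\|P\psi^{t+1}\|^2\le(\rho\|P\psi^t\|+\kappa\|\psi^t\|)^2\le\rho\|P\psi^t\|^2+\tfrac{\kappa^2}{1-\rho}\|\psi^t\|^2.$$

Hence the polynomial $\Phi=\Psi+\frac2{1-\rho}\|P\psi\|^2$ decreases by at least $\frac34\|\psi^t\|^2$ at step $t$. By boundedness, $\|\nabla\Phi(\zeta^t)\|\le C'\|\psi^t\|$ for some $C'$ independent of $t$.

Theorem 3.2 of [22] states that a bounded sequence converges if, for an analytic $\Phi$ and some $c'>0$, each step decreases $\Phi$ by at least $c'\|\nabla\Phi(\zeta^t)\|\|\zeta^{t+1}-\zeta^t\|$ and a step with no decrease is null. Both conditions hold. ∎

**Lemma 4.** *Let the sets $\mathcal A_r\subset\mathbb R^N$, $r\in\mathbb R^N$, be defined by $q$ fixed polynomial inequalities of degree at most four in $(x,r)$. Suppose each has standard Gaussian measure at least $\pi_0$, and $d\ge C\pi_0^{-2}N\log(2q)$. With probability at least $1-e^{-\pi_0^2d/8}$, every $\mathcal A_r$ contains at least $\pi_0d/2$ columns of $X$.*

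*Proof.* The class has VC dimension at most $CN\log(2q)$ [20, Theorem 2.2]. The expected uniform deviation of empirical frequencies from their means is at most $C\sqrt{\mathrm{VC}/d}\le\pi_0/4$ [19, Theorem 8.3.23]. The bounded differences inequality with deviation $\pi_0/4$ finishes the proof. ∎

## A.3 The Induced Penalty

In Sections A.3 to A.5.2 we work on the event of Lemma 1. Let $\rho_1=1-1/(2Q)$ and

$$E_t=|e^t|_*+Q^{16}/\sqrt m+\rho_1^t.$$

**Proposition 2.** *Suppose $|p^t|_*\le2Q$ for all $t\le T$. Then $\bar a_k^t>0$ and $\|\delta_k^t\|_m\le Q^5/\sqrt m$ for all $k$ and all $t\le T+1$. For $t\le T$,*

$$p_k^{t+1}=p_k^t\exp\Big(2h\big[\varsigma(b_j-\hat w_j^t)-\lambda+\varepsilon_k^t\big]\Big),\qquad|\varepsilon_k^t|\le\frac{Q^7E_t}{\sqrt N}.\tag{10}$$

*Proof.* The hypothesis gives $E_t\le5Q$. We omit the time index where possible. The vector of local errors $(w_l^{t,i}-w_l^\star)_i$ equals $e_l\mathbf 1+\chi_l$, where

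$$\chi_l=\sum_{k=(l,\varsigma)}\varsigma p_k(2\delta_k+\delta_k\odot\delta_k).$$

Therefore

$$g_j=Z_j-\sqrt n(e_j\mathbf 1+\chi_j)-\sum_lH_{jl}\odot(e_l\mathbf 1+\chi_l).\tag{11}$$

**Step 1: size of the disagreement.** We use induction, starting from $\delta^0=0$. If $\|\delta_k\|_m\le Q^5/\sqrt m$ for all $k$, then $\|\delta_k\|_\infty\le Q^5$. By (11) and Lemma 1,

$$\|g_k-Z_k\|_m\le CQ\Big(|e|_*+\frac{Q^{11}}{\sqrt m}\Big)\le CQE_t,\qquad\|g_k\|_m\le CQ^2,\qquad\|g_k\|_\infty\le CQ^{12}.\tag{12}$$

Put $c_k=\langle\mathbf 1+\delta_k,g_k\rangle$, so that $\beta|c_k|\le CQ^3/\sqrt m\le1/4$. Splitting $W=J+B$ gives the exact recursions

$$\bar a_k^{t+1}=\bar a_k(1+\beta c_k),\qquad\delta_k^{t+1}=\frac{B(\delta_k+\beta g_k+\beta\,\delta_k\odot g_k)}{1+\beta c_k}.$$

Thus $\bar a_k^{t+1}>0$, and by (12),

$$\|\delta_k^{t+1}-B(\delta_k+\beta g_k)\|_m\le CQ^{18}/m.\tag{13}$$

Since $\rho\le1-1/Q$, we obtain $\|\delta_k^{t+1}\|_m\le(Q^5-Q^4+CQ^3)/\sqrt m\le Q^5/\sqrt m$.

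**Step 2: its leading term.** Let $R_t=\max_k\|\delta_k^t-\beta GZ_k\|_m$. From $G=B+BG$, (12) and (13),

$$R_{t+1}\le(1-1/Q)R_t+CQ^2E_t/\sqrt m,\qquad R_0\le CQ^3/\sqrt m.$$

Also $|e^{t+1}-e^t|_*\le C\beta\max_k|c_k|\,|p|_*\le CQ^4/\sqrt m$, which implies $E_{t+1}\ge\rho_1E_t$. Since $E_0\ge1$, induction gives

$$R_t\le CQ^3E_t/\sqrt m.\tag{14}$$

**Step 3: the growth rate.** By Lemma 1, (12) and (14),

$$\begin{aligned}\langle\delta_k,g_k\rangle&=\beta\langle GZ_k,Z_k\rangle+\langle\delta_k-\beta GZ_k,Z_k\rangle+\langle\delta_k,g_k-Z_k\rangle\\&=-\beta\Gamma/m+O(Q^6E_t/\sqrt m).\end{aligned}$$

Here $\beta\Gamma/m=\sqrt n\,\lambda$. Next, $\langle\mathbf 1,Z_j\rangle=\sqrt n\,z_j$, so averaging (11) gives

$$\langle\mathbf 1,g_j\rangle=\sqrt n(b_j-\hat w_j)-\sqrt n\langle\mathbf 1,\chi_j\rangle-\sum_le_l\langle\mathbf 1,H_{jl}\rangle-\sum_l\langle H_{jl},\chi_l\rangle.$$

The second term is $O(Q^{11}/m)$ because $\delta_k\perp\mathbf 1$. The third is $O(Q|e|_*/\sqrt m)$. The fourth has magnitude at most

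$$\sum_{k=(l,\varsigma)}p_k\Big(2\beta|\langle H_{jl},GZ_l\rangle|+CQR_t+CQ\|\delta_k\|_m^2\Big)\le CQ^5E_t/\sqrt m,$$

where the sum runs over all $2d$ factors. Altogether,

$$c_k=\sqrt n\,[\varsigma(b_j-\hat w_j)-\lambda]+O(Q^6E_t/\sqrt m).$$

In particular $|c_k|\le CE_t$, so $\beta c_k^2\le CQ^3E_t/\sqrt m$. Now $\log(1+\beta c_k)=\beta(c_k+O(\beta c_k^2))$ and $\beta\sqrt n=h$, which yields (10). ∎

## A.4 The Initial Phase

We call the bracket in (10) the *drift* of $k$. It equals $\theta_k-p_k+p_{k'}+\varepsilon_k$. Define

$$L=\min\{Q,d^{\epsilon/4}\}\lambda_*,\quad\gamma_0=\frac{Q^9}{\sqrt N},\quad\gamma_1=\frac2{Q^2\sqrt N},\quad\vartheta=\frac{12}{Q^3},\quad T_1=\Big\lceil\frac{\Lambda\sqrt N}{hQ^{12}}\Big\rceil.$$

Let $U_k=\theta_k^++\gamma_0$, and let $t_*\le\infty$ be the first time at which $M_t>L$. By (8),

$$L\le Q^2/\sqrt N,\qquad T_1\ge m/Q^{13},\qquad6h\gamma_0T_1\le\vartheta\Lambda.\tag{15}$$

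**Proposition 3.** *We have $t_*>T_1$, and the following statements hold for $t<t_*$.*

- *(a) $|p^t|_*\le2Q$. For $k\in\mathcal K$, $p_k^t\le U_k$, and $|p_k^t-\theta_k^+|\le\gamma_0+\Lambda/(ht)$ if $t\ge1$.*
- *(b) If $k\notin\mathcal K$, the drift is at most $3\gamma_0$, and $p_k^t\le\alpha^2e^{\vartheta\Lambda}$ for $t\le T_1$.*
- *(c) If $k\in\mathcal K$ or $j\notin\mathcal S$, then $p_k^t\ge\alpha^2e^{-\vartheta\Lambda}$ for $t\le T_1$.*
- *(d) If $t\ge T_1$, then $|\varepsilon_k^t|\le\gamma_1$ for all $k$.*

*Proof.* (a) For $k\in\mathcal K$ we have $|\theta_k-|w_j^\star||\le2Q^2/\sqrt N$. Hence $U_k\le|w_j^\star|+2\gamma_0\le2Q/\sqrt n$ and $2hU_k\le1$. Whenever $M_t\le L$ and $p_k^t\le U_k$ on $\mathcal K$,

$$|p^t|_*\le|w^\star|_*+CQ^9\omega\le2Q.$$

These conditions hold at $t=0$. If they hold up to time $t$, Proposition 2 applies and gives $|p_{k'}+\varepsilon_k|\le L+5Q^8/\sqrt N\le\gamma_0$ on $\mathcal K$. Lemma 2 then gives $p_k^{t+1}\le U_k$, which closes the induction. It also gives the error bound, because $\log(U_k/\alpha^2)\le2\Lambda$.

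(b), (c) If $j\notin\mathcal S$, the drift has magnitude at most $\|z\|_\infty+L+|\lambda|+|\varepsilon_k|\le\gamma_0$. If $k'\in\mathcal K$, then $\theta_k\le-|w_j^\star|+2Q^2/\sqrt N$ and $p_{k'}\le|w_j^\star|+2\gamma_0$, so the drift is at most $3\gamma_0$. If $k\in\mathcal K$, the drift is at least $\theta_k-U_k-\gamma_0\ge-3\gamma_0$.

By (15), the stated bounds on $p_k^t$ hold for $t\le\min\{T_1,t_*\}$. For such $t$ we have $M_t\le2d\,e^{-(1-\vartheta)\Lambda}<L$, since $\Lambda\ge4\log d$. Thus $t_*>T_1$.

(d) For $T_1\le t<t_*$, part (a) gives $|e_j^t|\le CQ^{12}/\sqrt N$ on $\mathcal S$. Outside $\mathcal S$, the $\ell_1$ norm of $e^t$ is at most $L$. Hence $|e^t|_*\le CQ^{12}\omega$. Also $\rho_1^{T_1}\le\exp(-m/(2Q^{14}))\le\omega$. Therefore $E_t\le2Q^{16}\omega$ and $|\varepsilon_k^t|\le2Q^{23}\omega/\sqrt N\le\gamma_1$. ∎

## A.5 Proof of Main Results

### A.5.1 Proof of Theorem 1

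**Part (a): decay of the false mass.** We prove by induction that

$$M_t\le\tfrac12\alpha\,e^{-h\epsilon\lambda_*t}.\tag{16}$$

This also shows $t_*=\infty$. It suffices to prove

$$p_k^t\le Q^{10}\alpha^2e^{2\vartheta\Lambda}e^{-h\epsilon\lambda_*t}\qquad(k\notin\mathcal K),\tag{17}$$

because $\alpha\le d^{-2}$ gives $2dQ^{10}\alpha^{1-4\vartheta}\le1/2$. For $t\le T_1$, (17) follows from Proposition 3(b) and $h\epsilon\lambda_*T_1\le\vartheta\Lambda$.

Suppose (16) holds before time $T_1+r$. From time $T_1$ on, the factors in $\mathcal K$ satisfy Lemma 2 with $\gamma=2\gamma_1\ge\gamma_1+\alpha$ and initial overshoot at most $\gamma_0$. If $k'\in\mathcal K$, then

$$\theta_k+\theta_{k'}^+=\max\{\theta_k,-2\lambda\}\le\|z\|_\infty-\lambda\le-\tfrac78\epsilon\lambda_*.$$

If $j\notin\mathcal S$, then $\theta_k\le-\frac78\epsilon\lambda_*$ and $p_{k'}\le\alpha$. In both cases, for $q<r$, the drift of $k$ at time $T_1+q$ is at most

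$$-\tfrac34\epsilon\lambda_*+\frac{\gamma_0}{1+2h\gamma_0q}.$$

Summing over $q$ and using $2h\gamma_0\le1$ gives

$$p_k^{T_1+r}\le p_k^{T_1}\cdot3(1+2h\gamma_0r)\,e^{-\frac32h\epsilon\lambda_*r}\le p_k^{T_1}\cdot\frac{12\gamma_0}{\epsilon\lambda_*}\,e^{-h\epsilon\lambda_*r}.$$

Since $12\gamma_0/(\epsilon\lambda_*)\le Q^{10}$, this proves (17). By (9), $\mathcal F(\bar w^t)=\sum_{k\notin\mathcal K}(\varsigma\bar w_j^t)_+\le2M_t$, which is the first bound in (6).

**Part (a): accuracy.** For $k\in\mathcal K$ and $t\ge1$ we claim

$$|p_k^t-\theta_k^+|\le2\gamma_1+2\Lambda/(ht).\tag{18}$$

For $t\le2T_1$, this follows from Proposition 3(a) and $\gamma_0\le\Lambda/(ht)$. For $t>2T_1$, apply Lemma 2 from time $T_1$. Proposition 3(c) gives $\log(U_k/p_k^{T_1})\le2\Lambda$.

Let $\operatorname{soft}(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. Since $\|z\|_\infty<\lambda$, the vector $\operatorname{soft}(b)$ vanishes outside $\mathcal S$, and its $j$th entry is $\varsigma\theta_k^+$ for $k=(j,\varsigma)\in\mathcal K$. By (9), $\|\bar w^t-\hat w^t\|_\infty\le CQ^{11}/(m\sqrt n)\le\gamma_1$. With (16) and (18),

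$$\|\bar w^t-\operatorname{soft}(b)\|_\infty\le4\gamma_1+2\Lambda/(ht).\tag{19}$$

To compare with the Lasso, we use the primal–dual witness method [23]. Let $\tilde w$ minimize the Lasso objective over vectors supported on $\mathcal S$, and put $\psi=(X^TX/N-I)(\tilde w-w^\star)$. Then $X^T(y-X\tilde w)/N=b-\tilde w-\psi$, so optimality gives $\tilde w_j=\operatorname{soft}(b_j-\psi_j)$ on $\mathcal S$. By Lemma 1,

$$\|\psi\|_\infty\le CQ\omega\|\tilde w-w^\star\|_\infty\le CQ\omega(2\lambda+\|\psi\|_\infty),$$

so $\|\psi\|_\infty\le\gamma_1$. Thus $|b_j-\psi_j|<\lambda$ outside $\mathcal S$, and $\tilde w$ solves the full Lasso.

All Lasso solutions have the same residual, so all of them vanish outside $\mathcal S$. The columns indexed by $\mathcal S$ are almost surely linearly independent, which gives uniqueness. Finally $\|w^\lambda-\operatorname{soft}(b)\|_\infty\le\gamma_1$ and $5\gamma_1\le1/(Q\sqrt N)$, so (19) gives the second bound in (6).

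**Part (a): convergence.** Since $\|\delta_k\|_\infty\le Q^5$, every local iterate $x=(u^{t,i},v^{t,i})$ lies in the bounded convex set

$$\{x:\ \|x\|^2+\sqrt n\|x\|_\infty^2\le Q^{12}\}.$$

For $k=(j,\varsigma)$ and $\tilde k=(l,\tilde\varsigma)$, the corresponding Hessian entry of $f_i$ is

$$-\frac{4g_k(i)}{\sqrt n}1_{k=\tilde k}+8\varsigma\tilde\varsigma\,x_kx_{\tilde k}\Big(1_{j=l}+\frac{H_{jl}(i)}{\sqrt n}\Big).$$

Here $g_k(i)$ is evaluated at $x$, and $|g_k(i)|\le CQ^{13}$ on this set. Hence $\|\nabla^2f_i\|\le CQ^{13}/\sqrt n$, and $\eta\|\nabla^2f_i\|\le CQ^{14}/\sqrt m\le(1-\rho)/4$. Lemma 3 gives convergence. For $j\notin\mathcal S$ we have $\|a_k^t\|_\infty\le(1+Q^5)\sqrt{M_t}\to0$.

**Part (b).** We show that $t_*$ is finite and that $u$ and $v$ do not cancel at that time. Put $\phi=(-\lambda)_++\epsilon\lambda_*/4$. For $T_1\le t<t_*$, the average drift of the factors $(j,1)$ with $j\in\mathcal T$ is at least

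$$(1-\epsilon/2)\lambda_*-\lambda-L/|\mathcal T|-\gamma_1\ge(1-3\epsilon/4)\lambda_*-\lambda\ge\phi.$$

The average of $\log p_k$ over these factors is at least $-(1+\vartheta)\Lambda$ at time $T_1$. It is at most $\log L+6h\gamma_0\le0$ up to and including time $t_*$. Hence $t_*<\infty$, and

$$2h\phi\,(t_*-T_1)\le(1+\vartheta)\Lambda.\tag{20}$$

By (10), each step multiplies $\sqrt{p_kp_{k'}}$ by $\exp\big(2h[-\lambda+(\varepsilon_k+\varepsilon_{k'})/2]\big)$. The bracket is at most $\gamma_0$ before $T_1$, and at most $\phi-\epsilon\lambda_*/8$ afterwards. By (15) and (20), at time $t_*$,

$$\log\sqrt{p_kp_{k'}}\le-\Lambda+\vartheta\Lambda+(1+\vartheta)\Lambda\Big(1-\frac{\epsilon\lambda_*}{8\phi}\Big)\le\Lambda\Big(2\vartheta-\frac{\epsilon\lambda_*}{8\phi}\Big).$$

We have $\phi\le|\lambda|+\lambda_*\le Q^2\lambda_*$ and $\vartheta=12/Q^3$. The right side is therefore at most

$$-\frac{\epsilon\Lambda\lambda_*}{16(|\lambda|+\lambda_*)}\le-3\log d.$$

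By (9), $(\varsigma\bar w_j)_+\ge p_k-2\min\{p_k,p_{k'}\}$. Summing over $k\notin\mathcal K$ gives

$$\mathcal F(\bar w^{t_*})\ge M_{t_*}-4d^{-2}\ge L/2.\qquad∎$$

### A.5.2 Proof of Corollary 1

The eigenvalues $\mu_2,\dots,\mu_m$ lie in $[-2/3,-1/3]$, so $\rho\le2/3$ and $\Gamma\ge(m-1)/4$. The step size gives $\lambda=(1+\epsilon)\lambda_*$ and

$$4\eta\sqrt{m/n}=(1+\epsilon)\sqrt{2\log d}\;m/\Gamma\le\log d.$$

Thus Assumption 2 holds and Theorem 1(a) applies. For the stated $t$, (6) and (19) give

$$\|\bar w^t-w^\star\|\le\sqrt s\,(\lambda+\epsilon\lambda_*+4\gamma_1)+\|z_{\mathcal S}\|+\alpha.$$

Since $\mathbb E\|z_{\mathcal S}\|^2=s/N$, Markov's inequality gives $\|z_{\mathcal S}\|\le\frac\epsilon2\sqrt s\lambda_*$ with probability tending to one. The error bound follows.

If $w^\star_{\min}\ge3\lambda$, then $\theta_k\ge\lambda>4\gamma_1$ for $k\in\mathcal K$, and (19) gives the signs. ∎

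### A.5.3 Proof of Theorem 2

We first record a spectral inequality that holds for every $W$ in Assumption 1. Suppose $D=I+h\operatorname{diag}V$ is nonnegative and nonzero. The matrix $WD$ has the same eigenvalues as the symmetric matrix $D^{1/2}WD^{1/2}$. The Rayleigh quotient of the latter at $D^{1/2}\mathbf 1$ gives

$$\lambda_{\max}(WD)\ge\frac{\mathbf 1^TDWD\mathbf 1}{\mathbf 1^TD\mathbf 1}=1+\frac{h(\mathbf 1^TV+hV^TWV)}{\mathbf 1^TD\mathbf 1}.\tag{21}$$

Almost surely, any $N$ columns of $X$ are linearly independent, and $y$ is not in the span of fewer than $N$ columns. We assume both facts from now on.

**A constraint on the limit.** Let $r_i=y_i-X_iw^{\infty,i}$ be the limiting residuals, and $V_j(i)=x_{ij}^Tr_i/n$. Each factor satisfies $a^{t+1}=WD_ta^t$, where the positive diagonal matrices $D_t$ converge to $D=I\pm h\operatorname{diag}V_j$. Since $W$ is nonnegative, $a^t$ is entrywise positive.

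Suppose $WD$ has spectral radius $\mu>1$. It then has a nonnegative eigenvector $\psi\ne0$ for $\mu$. Choose $\gamma<1$ with $\gamma\mu>1$. From some time $t_0$ on we have $D_t\ge\gamma D$, so $a^t\ge c'(\gamma\mu)^{t-t_0}\psi$ for some $c'>0$. This contradicts convergence.

Applying (21) with both signs now gives

$$|\mathbf 1^TV_j|+hV_j^TWV_j\le0\qquad\text{for every }j.\tag{22}$$

(If $D=0$, the corresponding inequality holds with equality.)

**The constraint forces $r=0$.** For $r\in\mathbb R^N$, split into $m$ blocks, let

$$\mathcal A_r=\Big\{x\in\mathbb R^N:\ \sum_{i,l}W_{il}(x_i^Tr_i)(x_l^Tr_l)\ge0\Big\}.$$

For standard Gaussian $x$, this quadratic form has mean $\sum_iW_{ii}\|r_i\|^2\ge0$. Its centered version $Y$ is a combination of independent centered $\chi_1^2$ variables, so $\mathbb EY^4\le15(\mathbb EY^2)^2$. If $Y$ is not identically zero, the Cauchy–Schwarz and Hölder inequalities give

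$$\mathbb P(Y>0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{60}.$$

So every $\mathcal A_r$ has measure at least $1/60$. By Lemma 4, with probability $1-e^{-cd}$, every $\mathcal A_r$ contains at least $N$ columns of $X$.

Apply this to the limiting residual. For $N$ indices $j$ we have $V_j^TWV_j\ge0$, so (22) gives $\mathbf 1^TV_j=0$. Thus $r$ is orthogonal to $N$ columns of $X$, and $r=0$.

All local gradients vanish at the limit, so each factor satisfies $a=Wa$ and is constant across agents. Hence $Xw^\infty=y$, which requires $\|w^\infty\|_0\ge N$. ∎

### A.5.4 Proof of Proposition 1

Apply Lemma 4 to $\mathcal A_r=\{x:x_i^Tr_i\ge0\text{ for all }i\}$, with $q=m$ and $\pi_0=2^{-m}$. With probability at least $1-e^{-N}$, every $\mathcal A_r$ contains at least $2N$ columns of $X$. This event does not depend on $W$ or $\eta$.

Take a fixed point as in the statement, with residual $r$. If $r=0$, the agents agree on an interpolator with fewer than $N$ nonzero entries, which is impossible. So $r\ne0$, and fewer than $N$ columns are orthogonal to $r$.

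There is therefore a coordinate $j$ at which all factors vanish, with $V_j\ge0$ entrywise and $V_j\ne0$. Since $\|W\|\le1$ and $h\|V_j\|_\infty<1$,

$$\mathbf 1^TV_j+hV_j^TWV_j\ge\sum_iV_j(i)\big(1-hV_j(i)\big)>0.$$

By (21), $W(I+h\operatorname{diag}V_j)$ has an eigenvalue larger than one. Because $u_j$ vanishes at every agent, this matrix is the only nonzero block in the rows of the Jacobian that belong to $u_j$, and it is a diagonal block. Its eigenvalues are therefore eigenvalues of the Jacobian. ∎
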